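# Cut Approximations Preserve Fixed-Period Epidemics with Background Seeding, with an Application to Private Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Private graph release is often motivated by epidemics, but its guarantees concern cuts and spectra. We determine what such guarantees imply for the SIR epidemic with a fixed infectious period on an undirected weighted graph. Suppose that each of the $n$ vertices is an initial case independently with probability at least $h$, and that every cut is preserved up to a factor $1\pm\rho$ and an additive error $\tau n$. We show that the two final infected sets can be coupled to differ in at most $6(\rho+\tau)n/h$ vertices in expectation. Most infection times are preserved as well, once $\rho+\tau$ is quasi-polynomially small in $h$ and the target error. Neither result restricts the degrees, weights or structure of the graph.

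The first bound is optimal up to logarithmic factors, and the quasi-polynomial dependence in the second is necessary. Both results fail without background seeding or with random infectious periods. As an application, we obtain differentially private epidemic simulation over sliding windows when each update carries a small transmission rate.

## 1 Introduction

Large graphs are routinely replaced by summaries with nearly the same cuts or the same Laplacian quadratic form. Such summaries can have linearly many edges (Batson et al., 2012). They can also be released under differential privacy (Blocki et al., 2012), now in polynomial time and with nearly linear additive cut error (Eliáš et al., 2026; Liu and Meng, 2026).

One reason to want a private summary is that the graph records who met whom. Arora, Upadhyay and Upadhyay (2021) introduced private spectral approximation over sliding windows with this application in view. They ask how far a disease would spread from a set $S$ of known cases, and which set would cause the largest outbreak. They assert, without proof, that the spectrum answers these questions. Experiments of Mercier (2021) and Mercier et al. (2022) also suggest that spectral sparsifiers often preserve simulated epidemics.

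To our knowledge, no such guarantee has been proved for general graphs. A cut is linear in the edge weights, whereas an epidemic depends on long paths and has phase transitions. A private summary need not be a random sample of the input, or even share an edge with it. In fact the unqualified assertion is false: we give two graphs whose Laplacians agree within $1\pm O(\log^2 n/n)$ and whose expected outbreaks from one vertex differ by $\Omega(n)$.

Our main contribution is that background infection repairs the assertion. In addition to the known cases $S$, let every individual be an undetected initial case with a small probability $h$. For a fixed infectious period, *every* sufficiently accurate cut approximation then reproduces who is infected and when, apart from a small fraction of the population. The required accuracy depends only on $h$ and the target error, and one approximation works for all $S$. Existing algorithms for cut approximation therefore give algorithms for epidemic simulation.

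**Notation.** Graphs are undirected, with nonnegative weights, on a set $V$ of $n$ vertices. For disjoint $P,Q\subseteq V$, let $w_G(P,Q)$ be the total weight between them, and let $\Phi_G(U)=w_G(U,V\setminus U)$. Sums and multiples of graphs refer to their weights. The Laplacian is $L_G$. We write $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$.

## 2 Problem setup and main results

In our model an infected vertex $u$ is infectious for exactly one unit of time, during which it contacts each $v$ at rate $w_G(u,v)$. We use the following equivalent construction.

**Definition 1** (Epidemic)**.** For each pair $\{u,v\}$, draw an independent Poisson process of rate $w_G(u,v)$ on $(0,1]$. Each point $\lambda$ creates a *link* $uv$ of length $\lambda$. Let $d$ be the shortest-path distance along links, and call the connected components *clusters*. Independently, make each vertex $v$ a *seed* with probability $\pi_v$. The *infection time* $t^G_x\in[0,\infty]$ is the distance from $x$ to the nearest seed. The *outbreak* is $A_G=\{x:t_x^G<\infty\}$.

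One process per pair suffices because only the endpoint infected first can use it. A pair is linked with probability $1-e^{-w_G(u,v)}$, so $A_G$ is also the outcome of the Reed–Frost, or undirected independent cascade, model (Kempe et al., 2003). Known cases are represented by $\pi_v=1$.

**Definition 2.** Let $0\le\rho\le1/2$ and $\tau\ge0$. A graph $H$ is a *$(\rho,\tau)$-cut approximation* of $G$ if
$$|\Phi_H(U)-\Phi_G(U)|\le\rho\,\Phi_G(U)+\tau n\qquad\text{for all }U\subseteq V.$$
It is a *$\rho$-spectral approximation* if $(1-\rho)L_G\preceq L_H\preceq(1+\rho)L_G$. This implies that it is a $(\rho,0)$-cut approximation.

### 2.1 Main Results

Our first result concerns who is infected.

**Theorem 1.** *Let $H$ be a $(\rho,\tau)$-cut approximation of $G$, and let $\pi_v\ge h>0$ for all $v$. There is a coupling of the two outbreaks with*
$$\mathbb E\,|A_G\,\triangle\,A_H|\le \frac{6(\rho+\tau)}{h}\,n .$$

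The same bound follows for $\sum_x|\Pr[x\in A_G]-\Pr[x\in A_H]|$, and for the error in the expected number of cases in any subpopulation. It holds for every set of known cases. Hence a set of a given size that maximizes the expected outbreak in $H$ is optimal in $G$ up to twice this error. By Batson et al. (2012), every graph has a reweighted subgraph with $O(n/(\eta h)^2)$ edges for which the bound is $\eta n$.

Cut approximations do not in general preserve distances. Our second result shows that they nevertheless preserve infection times, over the whole course of the epidemic.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\eta,h\in(0,1)$ and $\pi_v\ge h$ for all $v$. Let $H$ be a $(\rho,\tau)$-cut approximation of $G$ with*
$$\rho+\tau\le\exp\!\Big(-C\log^2\frac{2}{\eta h}\Big).$$
*Then there is a coupling under which the expected number of vertices $x$ with $|t^G_x-t^H_x|>\eta$ is at most $\eta n$. Here $\infty-\infty=0$.*

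The hypotheses are needed, and so is the gap between the two rates.

**Theorem 3.** *In the following examples $\pi_v\in\{h,1\}$ for all $v$.*

*(a) Let $h\ge0$ and $s=\lfloor\min\{n/3,1/h\}\rfloor\ge2$. For some graph, a $\rho$-spectral approximation changes the expected outbreak size by $\Omega(n\min\{1,\rho s/\log^2 s\})$. For some graph, a $(0,\tau)$-cut approximation changes it by $\Omega(n\min\{1,\tau s\})$.*

*(b) For arbitrarily small $h$, the conclusion of Theorem 2 with $\eta=h$ fails for some $\rho$-spectral approximation with $\rho=\exp(-\Omega(\log^2(1/h)))$.*

*(c) Suppose that infectious periods are instead independent copies of a nonconstant positive random variable, and fix $h<1$. For every $\rho>0$, a $\rho$-spectral approximation can change the expected outbreak size by $\Omega(n)$, with a constant independent of $\rho$.*

The closest earlier theorems concern special graphs. Frieze et al. (2004) study percolation on pseudorandom graphs. Bollobás, Borgs, Chayes and Riordan (2010) and Bollobás, Janson and Riordan (2010) study graphs converging in the cut metric to a fixed kernel. That setting excludes lattices and networks with households, whereas our $G$ is arbitrary. Bresler and Nagaraj (2019) and Reinert and Ross (2019) compare Ising models through Lipschitz test functions, under contraction conditions or for the complete graph. Influence sketches (Cohen et al., 2014) are built from simulations on the true network and do not apply to an arbitrary approximation of it.

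We now describe the comparison behind our upper bounds. Write $\Delta=w_H-w_G$ and $G_\theta=(1-\theta)G+\theta H$. A subscript $\theta$ refers to $G_\theta$. Since $\Phi_G\le\Phi_\theta+|\Phi_H-\Phi_G|$, Definition 2 gives
$$|\Phi_H(U)-\Phi_G(U)|\le2\rho\,\Phi_\theta(U)+2\tau n. \tag{1}$$
For any two graphs and any bounded function $f$ of the link configuration $X$, the Poisson form of the Margulis–Russo formula (Last and Penrose, 2017, Chapter 19) states that
$$\mathbb E_Hf-\mathbb E_Gf=\int_0^1\mathbb E_\theta\sum_{\{u,v\}}\Delta(u,v)\int_0^1\big[f(X+(uv,\lambda))-f(X)\big]\,d\lambda\,d\theta. \tag{2}$$
Similar interpolations are standard for sparse random graphs (Bayati et al., 2013; Salez, 2016).

**Theorem 4.** *Let $\Psi$ be a real function on partitions of $V$, and let $\Lambda\ge0$. Suppose that for each partition $\Pi$ there are random functions $a,b:\Pi\to[-1,1]$ such that merging any two parts $C\ne C'$ changes $\Psi$ by*
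$$\Lambda\,\mathbb E\,[a(C)b(C')+a(C')b(C)].$$
*If $H$ is a $(\rho,\tau)$-cut approximation of $G$, then the cluster partitions satisfy $|\mathbb E_H\Psi-\mathbb E_G\Psi|\le16\Lambda(\rho+\tau)n$.*

*Proof.* Fix $\theta$ and the cluster partition $\Pi$. Let $m$ be the total $G_\theta$-weight between distinct clusters. Summing over ordered pairs of clusters, define
$$q(z)=\sum_{C\ne C'}\Delta(C,C')\,z_Cz_{C'} .$$
For $z\in\{\pm1\}^\Pi$ we have $q(z)=q(\mathbf 1)-4(\Phi_H(U)-\Phi_G(U))$, where $U$ is the union of the positive clusters. Since $\Phi_\theta(U)\le m$, (1) gives $|q(z)-q(\mathbf 1)|\le8(\rho m+\tau n)$. As $q$ is multilinear, this extends to $z\in[-1,1]^\Pi$.

Links within a cluster do not change $\Psi$. The sum in (2) therefore equals
$$\Lambda\,\mathbb E\Big[q\Big(\frac{a+b}2\Big)-q\Big(\frac{a-b}2\Big)\Big],$$
whose absolute value is at most $16\Lambda(\rho m+\tau n)$.

It remains to show that
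$$\mathbb E_\theta\, m\le n, \tag{3}$$
which is a form of the sampling lemma of Karger et al. (1995). Take a pair of weight $w$, and let $p$ be the probability that the other pairs do not connect its endpoints. Its contribution to $\mathbb E_\theta m$ is $we^{-w}p\le(1-e^{-w})p$. The right side is the probability that it is a bridge in the graph of linked pairs, and there are fewer than $n$ bridges. □

*Proof of Theorem 1.* By Kantorovich duality, it suffices to bound $|\mathbb EF(A_H)-\mathbb EF(A_G)|$ for functions with $|F(A)-F(A')|\le|A\triangle A'|$.

Given a partition $\Pi$, let $\xi_C$ indicate that the part $C$ contains a seed. Let $A$ be the union of such parts, and put $\Psi(\Pi)=\mathbb EF(A)$. Define
$$q_C=\Pr[\xi_C=0],\qquad F_C=F(A\cup C)-F(A\setminus C).$$
Merging $C$ and $C'$ matters only if exactly one of them contains a seed. It changes $\Psi$ by
$$\mathbb E[\xi_C(1-\xi_{C'})F_{C'}+\xi_{C'}(1-\xi_C)F_C]=\mathbb E[\xi_C\,q_{C'}F_{C'}+\xi_{C'}\,q_CF_C].$$
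The equality holds because $\xi_{C'}$ is independent of $(\xi_C,F_{C'})$, and symmetrically. Moreover,
$$|q_CF_C|\le|C|e^{-h|C|}\le\frac1{eh}.$$
Apply Theorem 4 with $\Lambda=1/(eh)$, $a(C)=\xi_C$ and $b(C)=q_CF_C/\Lambda$, and note that $16/e<6$. □

## 3 Proofs of Theorems 2 and 3

Infection times need a new idea. In the preceding proof, one transmission had little effect because a large cluster probably contains a seed already. A transmission can, however, *accelerate* a very large number of infections. Cuts do not control the exposure of any single vertex, so we must show that such transmissions contribute little in total.

The key observation is that the ball around $x$ reaching to its nearest seed is usually small (Section 3.1). After these balls are shrunk slightly, few of the small ones can pass through a common vertex (Section 3.2). We then deal with the additive error (Section 3.3) and interpolate (Section 3.4).

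Fix the parameters
$$D=1+\Big\lceil\frac{\ln(4/\eta)}h\Big\rceil,\qquad \zeta=\frac{\eta^2h}{204D^2},\qquad K=\frac{2D}{\zeta^3h},\qquad M=K^{\log_2(8D/\zeta)} .$$
Then $M\ge1/h$ and $\log M=O(\log^2(2/(\eta h)))$. Put
$$T_x=t_x\wedge D,\qquad A_r=\{x:t_x\le r\},\qquad B(x,r)=\{v:d(x,v)\le r\}.$$
Sections 3.1 and 3.2 hold for any graph and any seed probabilities that are at least $h$.

### 3.1 Growing a ball to the nearest seed

Let $k_x=|B(x,T_x)|$ and $I_x=\int_0^{T_x}\Phi(B(x,r))\,dr$.

**Lemma 1.** *We have $\mathbb E\int_0^D\Phi(A_r)\,dr\le Dn$. Each of $k_x$ and $I_x/D$ has mean at most $1/h$ and second moment at most $2/h^2$. Also $\Pr[D-1\le t_x<\infty]\le\eta/4$.*

*Proof.* Reveal vertices in order of distance from a source set. At time $r$, call a pair *active* if one endpoint was reached during $(r-1,r]$ and the other is unreached. New vertices arrive at a rate equal to the active weight.

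A pair crosses the boundary of the reached set during an interval of time, and it is active during the first unit of that interval. So, up to any time at most $D$, the integral of the cut is at most $D$ times the integral of the arrival rate. With the seeds as sources, the latter integral has expectation at most $n$. This proves the first claim.

Now take $x$ as the source. By the time change for counting processes, the integrals of the rate between successive arrivals are bounded by independent standard exponentials $E_1,E_2,\dots$, which are independent of the seeds.

We may assume that the seed set contains a subset including each vertex independently with probability $h$. The position of the first seed in the exploration is thus at most a geometric variable $\nu\ge1$ of parameter $h$, independent of the links. (If the cluster is exhausted, continue with fresh coins and exponentials.) Hence $k_x\le\nu$ and $I_x/D\le E_1+\dots+E_\nu$. The last sum is exponential with mean $1/h$, which gives the moment bounds.

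Finally, links have length at most one, so $D-1\le t_x<\infty$ forces $\nu\ge D$. This has probability $(1-h)^{D-1}\le\eta/4$. □

### 3.2 Small balls have bounded overlap

Call $B(x,T_x-\zeta)$ the *core* of $x$. Let $N_x$ consist of the core and all vertices linked to it. Call $x$ *good* if $|N_x|\le K$, and *bad* otherwise.

**Lemma 2.** *Each vertex is bad with probability at most $\zeta^2$.*

*Proof.* Condition on the exploration from $x$ up to the stopping time $T_x$. A reached vertex $v$ and an unreached vertex $u$ are linked with conditional probability at most $w(v,u)$. Thus the conditional mean of $|N_x|$ is at most
$$k_x+w\big(B(x,T_x-\zeta),\,V\setminus B(x,T_x)\big)\le k_x+I_x/\zeta .$$
The inequality holds because every pair counted crosses $B(x,r)$ for all $r\in[T_x-\zeta,T_x]$. Lemma 1 gives $\mathbb E|N_x|\le2D/(\zeta h)$, and Markov's inequality finishes the proof. □

The next lemma is deterministic.

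**Lemma 3.** *For every vertex $v$, at most $M$ good vertices $x$ satisfy $d(x,v)\le T_x-2\zeta$.*

*Proof.* Let $\mathcal X$ be the set of these vertices, and assume it is nonempty. Fix a shortest-path tree rooted at $v$. For $x\in\mathcal X$, let $y_r(x)$ be the first vertex on the tree path from $v$ to $x$ whose distance from $v$ exceeds $r$. If there is none, put $y_r(x)=x$. Let $n_r$ be the number of distinct values of $y_r$.

The vertex $v$ lies in the core of every member of $\mathcal X$, and $y_0(x)$ is $v$ or a neighbor of $v$. Hence $n_0\le K$. We claim that
$$n_{2r+\zeta}\le K\,n_r .$$
Fix a value $y=y_r(x_0)$. We bound the number of values $y'=y_{2r+\zeta}(x)$ among those $x$ with $y_r(x)=y$.

If $d(v,y)\le r$, then $x=y$, so there is one value. Suppose that $d(v,y)>r$. Either $y'=y$, which lies in the core of $x_0$, or the parent $u$ of $y'$ lies in the subtree of $y$ and satisfies $d(v,u)\le2r+\zeta$. In the second case,
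$$d(x_0,u)\le d(x_0,y)+d(y,u)=d(v,x_0)+d(v,u)-2d(v,y)\le d(v,x_0)+\zeta\le T_{x_0}-\zeta .$$
In both cases $y'\in N_{x_0}$. Since $x_0$ is good, the claim follows.

Iterating gives $n_{(2^j-1)\zeta}\le K^{j+1}$. For $j=\lceil\log_2(1+D/\zeta)\rceil$ the radius is at least $D$, so the left side is $|\mathcal X|$. The right side is at most $M$. □

### 3.3 Isolating the additive error

The additive error $\tau n$ may be concentrated on a few vertices. We will make these vertices seeds. A subscript $+$ on $w$ or $\Phi$ refers to the graph $G+H$.

**Lemma 4.** *There is a set $Z$ with $|Z|\le16\tau n$ such that $\Phi_+(U)\le12\,\Phi_\theta(U)+|U|$ for all $U\subseteq V\setminus Z$ and $\theta\in[0,1]$.*

*Proof.* For $J\in\{G,H\}$, Definition 2 gives $\Phi_+\le3\Phi_J+2\tau n$. Choose a maximal family of disjoint sets $U_i$ with $\Phi_+(U_i)>12\Phi_J(U_i)+|U_i|$, and let $Z_J$ be their union.

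Let $U$ be the union of a uniformly random subfamily. A pair leaving some $U_i$ crosses $U$ with probability $1/2$, and it leaves at most two of the sets. Therefore
$$3\sum_i\Phi_J(U_i)+\frac{|Z_J|}4\le\frac14\sum_i\Phi_+(U_i)\le\mathbb E\,\Phi_+(U)\le3\sum_i\Phi_J(U_i)+2\tau n .$$
So $|Z_J|\le8\tau n$. Take $Z=Z_G\cup Z_H$, and use maximality together with $\Phi_\theta\ge\min\{\Phi_G,\Phi_H\}$. □

Making $Z$ seeds replaces $T_x$ by $T_x\wedge d(x,Z)$. By Lemma 3, this lowers $T_x$ by more than $2\zeta$ for at most $M|Z|$ good vertices. On either graph, the expected $\ell_1$ change in the vector $T$ is therefore at most
$$2\zeta n+D(\zeta^2n+M|Z|)\le(3\zeta D+16\tau DM)\,n. \tag{4}$$

### 3.4 Bounded overlap implies the coupling

For now, set $\pi_v=1$ on $Z$. Let $F:[0,D]^V\to\mathbb R$ be $1$-Lipschitz in $\ell_1$. We apply (2) to $F(T)$, averaged over the seeds. Define
$$g_{x,r}(v)=\big(T_x-r-d(v,x)\big)_+,\qquad b_r(v)=F\big((T_x-g_{x,r}(v))_{x\in V}\big)-F(T).$$
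Thus $b_r(v)$ is the effect of infecting $v$ at time $r$. Both functions vanish when $r\ge D$. By the triangle inequality, they also vanish on $A_r$.

If $t_u\le t_v$, adding the link $(uv,\lambda)$ changes $F(T)$ by $b_{t_u+\lambda}(v)$, while $b_{t_v+\lambda}(u)=0$. Let $P_r=A_r\setminus A_{r-1}$ be the set of vertices infectious at time $r$. The sum in (2) becomes
$$\int_0^D\sum_{v\notin A_r}\Delta(P_r,v)\,b_r(v)\,dr. \tag{5}$$
We expand $b_r=\int_0^\infty(\mathbf 1[b_r>y]-\mathbf 1[b_r<-y])\,dy$ and split this integral at $y=DM$.

For a graph $J$ and a function $g$ on $V$, write
$$\mathrm{TV}_J(g)=\sum_{\{u,v\}}w_J(u,v)\,|g(u)-g(v)|.$$
This is the integral of $\Phi_J$ over the level sets of $g$. The level sets of $g_{x,r}$ are balls, so
$$\mathrm{TV}_J(g_{x,r})\le\int_0^{T_x}\Phi_J(B(x,s))\,ds. \tag{6}$$

**Low levels.** For disjoint sets, $2w(P,Q)=\Phi(P)+\Phi(Q)-\Phi(P\cup Q)$. Together with (1), this gives
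$$|\Delta(P,Q)|\le2\rho\big(\Phi_\theta(P)+\Phi_\theta(Q)\big)+3\tau n .$$
The levels $y\le DM$ therefore contribute at most
$$4\rho DM\,\Phi_\theta(P_r)+2\rho\,\mathrm{TV}_\theta(b_r)+6\tau DMn$$
to the integrand of (5), in absolute value. We have $\Phi_\theta(P_r)\le\Phi_\theta(A_r)+\Phi_\theta(A_{r-1})$. Since $F$ is Lipschitz, (6) gives $\mathrm{TV}_\theta(b_r)\le\sum_xI_x$. By Lemma 1, the expected integral over $r$ is at most
$$\big(8\rho D^2M+2\rho D^2/h+6\tau D^2M\big)n\le10(\rho+\tau)D^2Mn. \tag{7}$$

**High levels.** The remaining levels contribute at most
$$\sum_{v\notin A_r} w_+(P_r,v)\,\big(|b_r(v)|-DM\big)_+ .$$
We always have $|b_r(v)|\le\sum_xg_{x,r}(v)$. For $r\ge2\zeta$, Lemma 3 shows that the good vertices contribute at most $DM$ to this last sum. So for these $r$ only bad vertices need to be counted.

For $s<T_x$, the ball $B(x,s)$ contains no seed and hence avoids $Z$. Since $g_{x,r}$ vanishes on $P_r$, (6) and Lemma 4 give
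$$\sum_{v\notin A_r} w_+(P_r,v)\,g_{x,r}(v)\le\mathrm{TV}_{G+H}(g_{x,r})\le Y_x:=12I_x+Dk_x .$$
By Lemma 1, $\mathbb EY_x\le13D/h$ and $(\mathbb EY_x^2)^{1/2}\le19D/h$. By Lemma 2 and Cauchy–Schwarz, the expected contribution of the high levels to (5) is at most
$$\sum_x\Big(2\zeta\,\mathbb EY_x+D\,\mathbb E\big[Y_x\mathbf 1[x\text{ is bad}]\big]\Big)\le\frac{45\zeta D^2}{h}\,n. \tag{8}$$

**The coupling.** The bounds (7) and (8) hold for all $\theta$ and $F$. We apply Kantorovich duality, and then use (4) on both graphs to restore the original seed probabilities. This yields a coupling with
$$\mathbb E\sum_x|T^G_x-T^H_x|\le\Big(42(\rho+\tau)D^2M+\frac{51\zeta D^2}{h}\Big)n .$$
For large $C$, the hypothesis of Theorem 2 implies $\rho+\tau\le\eta^2/(168D^2M)$, and the right side is then at most $\eta^2n/2$. So in expectation at most $\eta n/2$ vertices have $|T^G_x-T^H_x|>\eta$.

By Lemma 1, in expectation at most $\eta n/2$ vertices have an infection time in $[D-1,\infty)$ in either epidemic. Every other vertex is either never infected in both epidemics or is infected in both at times within $\eta$. This proves Theorem 2. □

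### 3.5 Lower bounds

*Proof of Theorem 3(a).* Put $\ell=\lceil\log_2s\rceil+1$ and $N=\lfloor s/\ell\rfloor\ge1$. A gadget consists of a source $z$ with $\pi_z=1$, a hub $y$ with $s$ leaves, and $N$ internally disjoint $z$–$y$ paths of $\ell$ edges each. All weights are $\ln2$, so each edge is linked with probability $1/2$. The gadget has at most $3s$ vertices.

Let $H$ consist of $\lfloor n/(3s)\rfloor$ gadgets and isolated vertices. Obtain $G$ by adding an edge $zy$ of weight $a\le1$ to each gadget.

With probability at least $1/2$, none of a gadget's paths is fully linked. Independently, with probability at least $(1-1/s)^{3s}\ge1/64$, its only seed is $z$. On these events the new edge infects at least $(a/2)(s/2)$ additional leaves in expectation. Adding edges never removes an infection, so $\mathbb E|A_G|-\mathbb E|A_H|=\Omega(an)$.

The paths have total conductance $N\ln2/\ell$. Thus $a=\min\{1,\rho N\ln2/\ell\}$ gives $0\preceq L_G-L_H\preceq\rho L_G$. For the additive claim, take $a=\min\{1,\tau s\}$. □

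*Proof of Theorem 3(b).* Let $k$ be large, and put
$$h=16^{-k},\quad m=8k^2,\quad N=2^{k^2},\quad s_j=8^{j-k}/4\ \ (0\le j\le k),\quad a=4/s_0 .$$
Take a complete $2^k$-ary tree of depth $k$ with root $o$. Replace each edge entering depth $j$ by a path of $m$ edges of weight $m/s_j$. Add a source $z$ with $\pi_z=1$, and vertices $u_1,\dots,u_N$ joined to $z$ with weight one. Then $n\le3mN$.

In $G$, join $o$ to $z$ with weight $a$. In $H$, instead join $o$ to each $u_i$ with weight $a/N$. For $f\in\mathbb R^V$, put $p=f_o-f_z$ and $q_i=f_z-f_{u_i}$. With $\rho=\sqrt{2a/N}=2^{-\Omega(k^2)}$,
$$|f^\top(L_H-L_G)f|=\frac aN\Big|\sum_i(2pq_i+q_i^2)\Big|\le\rho\Big(ap^2+\sum_iq_i^2\Big)\le\rho\, f^\top L_Gf .$$

We consider only $t_x\wedge1$, so we may give each edge an untruncated exponential length. Let $E$ be the distance from $o$ to the nearest seed outside the tree. In $G$ it is exponential of rate $a$. In $H$ it stochastically dominates that variable, and $\Pr[E\le s_0]\le as_0(h+s_0)=o(1)$. Hence $\Pr_H[E>r]-\Pr_G[E>r]$ is nonnegative for all $r$, and it is at least $1/2$ for $r\in[s_0/2,s_0]$.

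Fix a leaf $x$. Let $t'_x$ be its distance to the nearest seed in the tree, and put $R_x=(t'_x\wedge1)-d(x,o)$. Then
$$t_x\wedge1=d(x,o)+(E\wedge R_x).$$
The variable $R_x$ is independent of $E$ and has the same law in both graphs.

By a Chernoff bound, a subdivided edge entering depth $j$ has length outside $[s_j/2,2s_j]$ with probability at most $2e^{-m/8}$. So with probability $1-o(1)$ this happens for no edge, and then $d(x,o)+s_0<1$.

On that event, grow the ball of radius $d(x,o)+s_0$ about $x$. At the ancestor of depth $j<k$, the remaining radius is at most $16s_j/7<s_{j+1}/2$. Within the tree, the ball is thus confined to the subdivided edges leading down from ancestors of $x$. These have at most $k2^k(m+1)=o(1/h)$ vertices, so $\Pr[R_x>s_0]\ge1/2$.

It follows that $\mathbb E_H[t_x\wedge1]-\mathbb E_G[t_x\wedge1]\ge s_0/8$. Summing over the leaves gives at least $n8^{-k}/(768k^2)>2hn$. A coupling as in Theorem 2 with $\eta=h$ would bound this sum by $2hn$. □

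*Proof of Theorem 3(c).* Take disjoint triples $u,u',v$, where $u$ and $u'$ are certain seeds joined with weight $2/\rho^2$. In $G$, join $v$ to $u$ with weight $2$. In $H$, join $v$ to each of $u,u'$ with weight $1$. The inequality $|2pq+q^2|\le\rho p^2+2q^2/\rho$ shows that $H$ is a $\rho$-spectral approximation of $G$.

Let $Y$ be the infectious period. The vertex $v$ escapes infection with probability $(1-h)\mathbb Ee^{-2Y}$ in $G$, and $(1-h)(\mathbb Ee^{-Y})^2$ in $H$. The difference is $(1-h)\operatorname{Var}(e^{-Y})>0$. □

## 4 Applications

**Private epidemics on graph streams.** We use the model of Arora et al. (2021). Each update adds a weight in $[0,1]$ to one pair, and neighboring streams differ in the weight of one update. The graph $G_T$ aggregates the last $W\ge2$ updates at time $T$, and we regard it as a static contact network. One unit of weight carries transmission rate $\beta$, so the epidemic runs on $\beta G_T$.

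A release with the error stated in their Theorem 2 gives $\tau=\widetilde O(\beta\sqrt n/\epsilon)$. To allow larger $\beta$, we use the following result of Liu and Meng (2026). Suppose that $\alpha,\epsilon,\delta$ and the failure probability are at least inverse polynomial in $n$. Then a polynomial-time $(\epsilon,\delta)$-edge-private mechanism outputs a nonnegatively weighted graph approximating every cut within $\alpha\Phi_G(U)+O(n\log n/(\epsilon\alpha))$. We combine it with the usual dyadic decomposition (Dwork et al., 2010; Bolot et al., 2013).

---
**Algorithm 1** Sliding-Contact-Graph

Set $\ell=1+\lfloor\log_2W\rfloor$, $B=\lfloor\alpha n/\beta\rfloor$ and $p=C'\beta\ell^2\log n/(\epsilon\alpha^2)$ for a large constant $C'$. A *block* is a time interval $(i2^jB,(i+1)2^jB]$ with $j\ge0$ and $2^jB\le W$.

1. Keep each update independently with probability $p$, until it leaves the window.
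2. When a block ends, run the Liu–Meng mechanism on its kept updates, with privacy $(\epsilon/\ell,\delta/\ell)$, relative error $\alpha$ and failure probability $1/(10\ell n)$.
3. Multiply the result by $1/p$, and replace it by an $\alpha$-spectral approximation with $O(n/\alpha^2)$ edges. Store this while the block lies inside the window.
4. At time $T$, output the sum $H_T$ of the stored graphs of the maximal blocks inside the window.

---

**Theorem 5.** *Let $\alpha\le1/10$ and $\epsilon\le1$, and let $W,1/\alpha,1/\epsilon,1/\delta$ be bounded by a fixed polynomial in $n$. Suppose that $\beta\le c\,\epsilon\alpha^2/(\log n\log^2W)$ for a small enough constant $c$. Then:*

- *The entire output sequence of Algorithm 1 is $(\epsilon,\delta)$-differentially private.*
- *At each time $T$, with probability at least $1-1/n$, $\beta H_T$ is a $(4\alpha,5\alpha)$-cut approximation of $\beta G_T$.*
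- *Between updates the algorithm stores $O\big(\beta W(\alpha^{-3}+\log n\log^2W/(\epsilon\alpha^2))\big)$ edges in expectation. Each update takes polynomial time and workspace.*

*Proof.* Condition on the sampling coins. Each update enters at most $\ell$ calls, so privacy follows from composition.

The maximal blocks are disjoint and number at most $2\ell$. They miss at most $2B$ updates, whose total transmission rate is at most $2\alpha n$. If a cut of their union has value $\phi$, Bernstein's inequality bounds its sampling error by $\alpha\phi+6n/(p\alpha)$, except with probability $2e^{-2n}$. We take a union bound over the $2^n$ cuts and the $2\ell$ calls.

The calls add error $O(\ell^2n\log n/(\epsilon\alpha p))$. After multiplication by $\beta$, this term and the additive sampling term are each at most $\alpha n$. Combining them with the three relative errors and the missed updates gives $(4\alpha,5\alpha)$.

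Finally, at most $pW$ updates are kept in expectation, and at most $2W/B$ graphs are stored. □

With $\alpha=\eta h/54$, Theorem 1 shows that $H_T$ reproduces the outbreak up to $\eta n$ vertices, simultaneously for all seed probabilities that are at least $h$. A quasi-polynomially small $\alpha$ also gives the infection times. The average total transmission rate of a vertex is at most $2\beta W/n$. When this quantity and $\eta,h,\epsilon$ are constant, the stored data has size $\widetilde O(n)$.

Some restriction on $\beta$ is unavoidable. Take $n/2$ disjoint pairs, each with one certain seed. Give each pair $\lfloor1/\epsilon\rfloor$ updates whose weights are all $0$ or all $1$, at random. For $\delta\le\epsilon/10$, group privacy makes any guess of a pair's type wrong with constant probability. For $h\le1/2$ and $W\ge n/\epsilon$, the infection probabilities therefore have expected total error $\Omega(n\min\{1,\beta/\epsilon\})$.

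**A single random seed.** The remaining results need no background seeding. Let $C_G$ be the cluster of a uniformly random vertex, which is the outbreak that this vertex would cause alone.

**Theorem 6.** *If $H$ is a $(\rho,\tau)$-cut approximation of $G$, then for every integer $s\ge1$,*
$$\big|\Pr[|C_G|\le s]-\Pr[|C_H|\le s]\big|=O\big((\rho+\tau)\,s\log(2s)\big).$$

*Proof.* Put $z_C=e^{i\omega|C|}$ and $\Psi=\sum_Cz_C$. Merging two parts changes $\Psi$ by $z_Cz_{C'}-z_C-z_{C'}$. The real and imaginary parts of this change are sums of at most three terms $a(C)b(C')+a(C')b(C)$ with $|a|,|b|\le1$. By Theorem 4, $\mathbb E\Psi$ changes by $O((\rho+\tau)n)$, uniformly in $\omega$. On the other hand,
$$n\Pr[|C_G|\le s]=\frac1{2\pi}\int_0^{2\pi}\mathbb E_G\Psi\cdot\sum_{k=1}^ske^{-ik\omega}\,d\omega .$$
The last factor is a sum of $s$ shifted Dirichlet kernels, each with $L^1$ norm $O(\log(2s))$. □

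**Major outbreaks.** Let $\Gamma(G)$ be the expected size of the largest cluster. If large sets expand, then $\Gamma$ is preserved up to a small change in the transmission rate. The proof adapts the sprinkling argument of Alon et al. (2004) to arbitrary weights.

**Theorem 7.** *For all $\eta,\gamma\in(0,1/2)$ and $\kappa>0$, there are $\rho_0>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$ and that $\Phi_G(U)\ge2\kappa n$ whenever $\eta n\le|U|\le(1-\eta)n$. Then every $(\rho_0,\rho_0)$-cut approximation $H$ of $G$ satisfies*
$$\Gamma(G)\le\Gamma((1+\gamma)H)+6\eta n,\qquad\Gamma(H)\le\Gamma((1+\gamma)G)+6\eta n .$$

*Proof.* For small $\rho_0$, the indicated cuts are at least $\kappa n$ in both graphs. We find $s=s(\eta,\gamma,\kappa)$ such that, for $J\in\{G,H\}$ and large $n$,
$$n\Pr[|C_J|>s]\le\Gamma((1+\gamma)J)+5\eta n. \tag{9}$$
Since $\Gamma(J)\le s+n\Pr[|C_J|>s]$, the result then follows from Theorem 6.

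Sample the links of $J$ and contract each cluster to a node. By (3), with probability at least $1-\eta$ the remaining weight is at most $n/\eta$. Fix such an outcome, and add independent links from $\gamma J$.

Let $P,Q$ be disjoint sets of nodes, each covering at least $\eta n$ vertices. By max-flow min-cut, there is a flow of value $\kappa n$ between them. At least half of it uses paths with at most $\ell=\lceil2/(\eta\kappa)\rceil$ edges. Call these paths alive at step $0$.

Divide the new links randomly into $\ell$ rounds and orient them randomly. In each round, arcs then have independent rates $\lambda w_J$, where $\lambda=\gamma/(2\ell)$. An alive path stays alive at step $j$ if round $j$ has an arc into its $j$-th node from the $(j-1)$-st node of some alive path. If an alive path ends, we have connected $P$ to $Q$, and we stop.

Let $f_jn$ be the flow alive at step $j$. Let $a_y$ be the part of $f_{j-1}n$ whose next node is $y$. Given the earlier rounds, each node $y$ receives a suitable arc independently, with probability at least $1-e^{-\lambda a_y}$. The function $\varphi(t)=t-\ln(2-e^{-t})$ is convex and increasing, with $\varphi(0)=0$ and $0<\varphi(t)\le t$ for $t>0$. As there are at most $n$ nodes,
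$$\mathbb E\,e^{-\lambda f_jn}\le\exp\Big(-\sum_y\varphi(\lambda a_y)\Big)\le e^{-n\varphi(\lambda f_{j-1})}.$$
Put $c_0=\lambda\kappa/2$ and $c_j=\varphi(c_{j-1})/2$. By Markov's inequality, $\lambda f_j\ge c_j$ at every step performed, except with probability $\ell e^{-c_\ell n}$. Outside this event, $P$ and $Q$ become connected.

Take $s=\lceil2/c_\ell\rceil$. The clusters larger than $s$ have at most $2^{n/s}$ bipartitions. So, with probability $1-o(1)$, the new links connect the two sides of every such bipartition whose sides both cover at least $\eta n$ vertices. One new cluster then contains all but $3\eta n$ of the vertices in these clusters, since otherwise grouping the new clusters greedily would give a disconnected bipartition. This proves (9). □

**Network reliability.** For the number of clusters the comparison is exact. The next statement is in the spirit of the comparison with a cycle due to Lomonosov and Polesskii (1972).

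**Theorem 8.** *If $\Phi_H(U)\ge\Phi_G(U)$ for all $U$, then the number of clusters under $H$ is stochastically at most the number under $G$. Consequently, if $H$ is a $(\rho,0)$-cut approximation of $G$, its probability of having a single cluster lies between those of $(1-\rho)G$ and $(1+\rho)G$.*

*Proof.* Apply (2) to $f(k)$, where $k$ is the number of clusters and $f$ is nonincreasing. The sum in (2) equals
$$\tfrac12\big(f(k-1)-f(k)\big)\sum_C\big(\Phi_H(C)-\Phi_G(C)\big)\ge0. \qquad\square$$

## 5 Conclusion and big picture

For a fixed infectious period and under background seeding, cut approximation is enough to simulate an epidemic on any undirected network. The error in the final outbreak is linear in the cut error, while infection times need quasi-polynomial accuracy. This supports the epidemic application proposed by Arora et al. (2021), and Theorem 3 shows where that application stops being valid.

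Several questions remain. There is a logarithmic gap between Theorem 1 and Theorem 3(a), and we have shown Theorem 2 to be sharp only at $\eta=h$. Our streaming application aggregates each window into a static network, so it does not cover transmission that respects the order of updates. It would also be valuable to have a private summary, necessarily richer than a spectral approximation, that preserves the outbreak from a specified seed without background infection.

## References

Alon, N., Benjamini, I., and Stacey, A. (2004). Percolation on finite graphs and isoperimetric inequalities. *Annals of Probability*, 32.

Arora, R., Upadhyay, J., and Upadhyay, S. (2021). Differentially private analysis on graph streams. In *AISTATS*.

Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

Bayati, M., Gamarnik, D., and Tetali, P. (2013). Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Annals of Probability*, 41.

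Blocki, J., Blum, A., Datta, A., and Sheffet, O. (2012). The Johnson–Lindenstrauss transform itself preserves differential privacy. In *FOCS*.

Bollobás, B., Borgs, C., Chayes, J., and Riordan, O. (2010). Percolation on dense graph sequences. *Annals of Probability*, 38.

Bollobás, B., Janson, S., and Riordan, O. (2010). The cut metric, random graphs, and branching processes. *Journal of Statistical Physics*, 140.

Bolot, J., Fawaz, N., Muthukrishnan, S., Nikolov, A., and Taft, N. (2013). Private decayed predicate sums on streams. In *ICDT*.

Bresler, G. and Nagaraj, D. (2019). Stein's method for stationary distributions of Markov chains and application to Ising models. *Annals of Applied Probability*, 29.

Cohen, E., Delling, D., Pajor, T., and Werneck, R. F. (2014). Sketch-based influence maximization and computation: Scaling up with guarantees. arXiv:1408.6282.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. (2010). Differential privacy under continual observation. In *STOC*.

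Eliáš, M., Kamath, G., Kulkarni, J., Li, G. Z., Liu, J., Mahabadi, S., Peng, P., Tarnawski, J., Xu, H., and Zou, Z. (2026). Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670.

Frieze, A., Krivelevich, M., and Martin, R. (2004). The emergence of a giant component in random subgraphs of pseudo-random graphs. *Random Structures & Algorithms*, 24.

Karger, D. R., Klein, P. N., and Tarjan, R. E. (1995). A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42.

Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. In *KDD*.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Liu, C. and Meng, B. (2026). Tight bounds for differentially private cut release. arXiv:2611.19538.

Lomonosov, M. V. and Polesskii, V. P. (1972). Lower bound of network reliability. *Problems of Information Transmission*, 8.

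Mercier, A. (2021). Contagion-preserving network sparsifiers: Exploring epidemic edge importance utilizing effective resistance. arXiv:2101.11818.

Mercier, A., Scarpino, S., and Moore, C. (2022). Effective resistance against pandemics: Mobility network sparsification for high-fidelity epidemic simulations. *PLoS Computational Biology*, 18. arXiv:2111.02449.

Reinert, G. and Ross, N. (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Annals of Applied Probability*, 29.

Salez, J. (2016). The interpolation method for random graphs with prescribed degrees. *Combinatorics, Probability and Computing*, 25.
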